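# Random Shifts: a short proof of Vempala's VLSI layout theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Vempala's bicriteria approximation theorem for laying out an $n$-vertex graph on the grid $\mathbb{Z}^d$, for fixed $d$. Suppose that some layout has all edges of length at most $b$. A randomized polynomial-time algorithm then finds, with high probability, a layout with maximum edge length $O(b\log^{2+2/d} n)$ whose total edge length is $O(\log^{2+2/d} n)$ times the best possible under the bound $b$. This matches Vempala's guarantee for the total length and improves his guarantee for the maximum length by a factor of $\sqrt{\log n}$. The proof uses no volume-respecting embeddings, tree volumes or random projection. The coordinates of each vertex are given by an explicit formula in exponential random variables, and the only outside result needed is the ellipsoid method.

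## 1 Introduction

Think of the vertices of a graph $G=(V,E)$ as the components of a chip, and of its edges as wires. A *layout* assigns to the vertices distinct points $z_v\in\mathbb{Z}^d$, and gives the edge $uv$ the length $|z_u-z_v|$, measured in the Euclidean or the $L_1$ norm. The dimension $d$ is fixed, and $d=2$ is the case that arises in chip design. A good layout uses little wire overall and has no very long wire. These two goals are combined in the *VLSI problem*:

*Given $G$ and a number $b$ such that some layout has every edge of length at most $b$, find such a layout of least **total** edge length.*

Write $\mathrm{OPT}(b)$ for this least total, and let $n=|V|\ge 2$. Vempala [11] gave a randomized polynomial-time algorithm that achieves expected total length $O(\log^{2+2/d}n)\,\mathrm{OPT}(b)$ and, with high probability, maximum length $O(b\log^{2.5+2/d}n)$. It obtains a metric from a linear program, applies Feige's volume-respecting embedding [5], and projects onto $d$ random lines. The analysis rests on four estimates: Feige's embedding theorem, a comparison of simplex volumes with products over spanning trees, a bound on a sum of these products, and a bound on the probability that a simplex has a short projection.

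Later work improved the embedding. Feige's volume distortion for sets of size $\log n$, taken as $\log^2 n$ in [11], falls to $O(\log^{3/2}n)$ by Rao's method [10], and to $O(\log n)$ by that of Krauthgamer, Lee, Mendel and Naor [7]. Substituting these into Vempala's calculation lowers both of his exponents by $1/2$ and by $1$, respectively, but keeps the passage through Euclidean volumes. Recent work on bandwidth, the one-dimensional problem, takes the same route [3].

We prove the following without it.

*For fixed $d$, a randomized polynomial-time algorithm for the VLSI problem returns a layout that, with probability at least $1-1/n$, has maximum edge length $O(b\log^{2+2/d}n)$ and total edge length $O(\log^{2+2/d}n)\,\mathrm{OPT}(b)$. The bound on the total also holds in expectation.*

In two dimensions this is an $O(\log^3 n,\log^3 n)$ approximation, against $O(\log^3 n,\log^{3.5}n)$ in [11]. As there, the layout is not confined to a grid with exactly $n$ points. Our aim is a simple proof; the substitution of [7] gives better ratios.

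The algorithm has three steps. The first solves a linear program to get a metric $x$ on $V$. The second maps $V$ directly to $\mathbb{R}^d$. Each coordinate is a sum, over $O(\log n)$ scales $r$, of functions

$$v\mapsto\max_{w\in V}\big(\min(\xi_w,r)-x_{vw}\big),$$

where the *shifts* $\xi_w$ are independent exponential variables. The third step separates the vertices that land in a common unit cell. The functions above are 1-Lipschitz whatever the shifts are, so edges stay short. It remains only to show that no cell is crowded. The reason is that, once a set $S$ has been placed, a vertex at distance $t$ from $S$ still has unused randomness at a scale comparable to $t$.

Several ingredients are borrowed. The relaxation and the third step are Vempala's, with spreading constraints from [2, 4]. Bounding the load of a cell by counting subsets of logarithmic size is from [5, 11]. The exponential shifts and the memorylessness argument in Lemma 2 come from the clustering algorithm of Miller, Peng and Xu [9], and capped random radii go back to Linial and Saks [8]. Finding fresh randomness at the scale of the distance from a point to a set is how volumes are bounded from below in [5, 10]; see also [7, Lemmas 2.3 and 2.4]. Adding many scales in one coordinate is familiar from Assouad [1].

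Our contribution is to use the *value* of the shifted maximum as a coordinate, where clustering uses the vertex that attains it. This value is already unlikely to lie in any short interval, so no projection is needed. The probability that a set falls in one cell can then be bounded one vertex at a time, so no volumes are needed.

Section 2 treats the relaxation and Section 3 the shifted maximum. Section 4 states the algorithm, Section 5 analyzes it, and Section 6 gives a refinement and a question. Throughout,

$$L=\lceil 2\log_2 n\rceil,\qquad\text{so that}\qquad L\ge 1+\log_2 n\ge 2\quad\text{and}\quad 2^{-L}\le n^{-2}.$$

## 2 The Relaxation

Call a metric $x$ on $V$ *spread* if its diameter is at most $n^{1/d}$ and, for every vertex $u$ and every $1\le j<n$, the $j$-th nearest other vertex is at distance at least $j^{1/d}$ from $u$. In particular, distinct vertices are at distance between $1$ and $n$.

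We find such a metric from the following program. It is that of [11], with explicit constants and with the diameter bound imposed afterwards.

$$\begin{array}{lll}
\min\ \sum_{uv\in E}x_{uv} & & \\[2pt]
x \text{ is a metric on } V & & (1)\\[2pt]
x_{uv}\le 6b & \forall\, uv\in E & (2)\\[2pt]
\sum_{v\in S}x_{uv}\ge \lceil |S|^{1+1/d}\rceil & \forall\, u\in V,\ S\subseteq V\setminus\{u\}\quad & (3)
\end{array}$$

**Theorem 1** *For an instance of the VLSI problem, one can find in polynomial time a spread metric $x$ with $x_{uv}\le 6b$ on every edge and $\sum_{uv\in E}x_{uv}\le 6\,\mathrm{OPT}(b)$.*

**Proof.** Take an optimal layout $z$ and put $x_{uv}=6\|z_u-z_v\|_\infty$. This satisfies (1) and (2) and costs at most $6\,\mathrm{OPT}(b)$. If the $j$-th nearest member of $S$ lies at $L_\infty$ distance $t\ge1$ from $z_u$, then $j\le(2t+1)^d\le(3t)^d$. Hence

$$\sum_{v\in S}x_{uv}\ \ge\ 2\sum_{j=1}^{|S|}j^{1/d}\ \ge\ |S|^{1+1/d}.$$

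The left side is an integer, so (3) holds as well.

To test (3), it is enough to try, for each $u$ and $j$, the $j$ other vertices nearest to $u$. The ellipsoid method, which solves a rational linear program in polynomial time given a polynomial-time separation oracle [6], therefore finds an optimal $x$. By (3), the farthest of those $j$ vertices is at distance at least $j^{1/d}$ from $u$. Replacing each $x_{uv}$ by $\min(x_{uv},n^{1/d})$ preserves this property and the triangle inequality, and increases no distance. □

The spreading condition enters the analysis through a harmonic sum.

**Lemma 1** *If $x$ is spread, then $\sum_{v\ne u}x_{uv}^{-d}\le L$ for every $u$.*

**Proof.** The sum is at most $\sum_{j<n}1/j\le 1+\ln n\le L$. □

## 3 Random shifts

Let $x$ be a metric on $V$, and fix a scale $0<r\le n$. Draw independent exponential variables $\xi_w$, $w\in V$, of rate $L/r$, so that $\Pr[\xi_w>s]=e^{-sL/r}$ for $s\ge0$. The *shifted maximum at scale $r$* is the random function

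$$h(v)=\max_{w\in V}\big(\min(\xi_w,r)-x_{vw}\big).$$

**Lemma 2** *For all vertices $u$ and $v$:*

*(a) $|h(u)-h(v)|\le x_{uv}$;*

*(b) $h(v)$ is determined by the shifts $\xi_w$ with $x_{vw}<r$;*

*(c) $\Pr[h(v)\in I]\le 2L/r$ for every interval $I$ of length $1$.*

**Proof.** (a) By the triangle inequality, each term of the maximum changes by at most $x_{uv}$ when $v$ is replaced by $u$.

(b) The term $w=v$ is at least $0$, while every term with $x_{vw}\ge r$ is at most $0$.

(c) Let $g=\max_w(\xi_w-x_{vw})$ be the maximum without the cap. Almost surely it is attained by a single vertex. Condition on this vertex being $w$, and on all the shifts other than $\xi_w$. The condition on $\xi_w$ is just that it exceeds a fixed threshold, which we may take to be nonnegative. By memorylessness, $g$ is then a constant plus an exponential variable of rate $L/r$, so its conditional density is at most $L/r$. Averaging gives $\Pr[g\in I]\le L/r$.

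Finally, $h(v)=g$ unless some shift exceeds $r$. That has probability at most $ne^{-L}\le 1/n\le L/r$. □

## 4 The Algorithm

Let $R=\{\frac12,1,2,4,\dots\}\cap[\frac12,\frac n2]$ be the set of scales, so $|R|\le L$. A *cell* is a cube $a+[0,1)^d$ with $a\in\mathbb{Z}^d$.

1. Compute the spread metric $x$ of Theorem 1.
2. For each $i\in\{1,\dots,d\}$ and $r\in R$, draw an independent shifted maximum $h_{i,r}$ at scale $r$. Map each vertex $v$ to the point $f(v)\in\mathbb{R}^d$ with coordinates
$$f_i(v)=\sum_{r\in R}h_{i,r}(v).$$
3. Let $M$ be the largest number of vertices mapped to one cell, and let $m=\lceil M^{1/d}\rceil$. Give the vertices in each cell distinct offsets $o_v\in\{0,\dots,m-1\}^d$. Output
$$z_v=m\lfloor f(v)\rfloor+o_v,$$
with the floor taken in each coordinate.

The points $z_v$ are distinct, so the output is always a layout.

We analyze exact shifts, but it suffices to compute each capped shift to within $1/L$. This preserves Lemma 2(a) and moves each $f_i(v)$ by at most $1$. So it multiplies $M$ by at most $3^d$ and affects only the constants.

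## 5 The Approximation Guarantees

In this section $x$ may be any spread metric. For a nonempty set $S\subseteq V$, let $p(S)$ be the probability that $f$ maps all of $S$ into a single cell, and let $x(v,S)=\min_{u\in S}x_{uv}$. We first bound the effect on $p(S)$ of adding a vertex, and then sum over sets.

**Lemma 3** *For nonempty $S$ and $v\notin S$,*

$$p(S\cup\{v\})\le\left(\frac{8L}{x(v,S)}\right)^d p(S).$$

**Proof.** Let $t=x(v,S)$. Since $1\le t\le n$, some $r\in R$ satisfies $t/4<r\le t/2$. In all $d$ coordinates, reveal every shift except those at scale $r$ that belong to vertices $w$ with $x_{vw}<r$.

Each such $w$ is at distance more than $t-r\ge r$ from every vertex of $S$. By Lemma 2(b), the revealed shifts therefore determine $f$ on $S$. They also determine every term of $f(v)$ other than $h_{1,r}(v),\dots,h_{d,r}(v)$. By Lemma 2(b) again, these $d$ terms are independent of the revealed shifts and of one another.

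Suppose the revealed shifts put $S$ in a single cell. For $v$ to join it, each of the $d$ terms must fall in a prescribed interval of length $1$. By Lemma 2(c), this has probability at most $(2L/r)^d\le(8L/t)^d$. □

**Lemma 4** *With probability at least $1-1/n$, we have $m\le 17L^{1+2/d}$.*

**Proof.** Put $A=(8L)^dL$. By Lemma 1, every set $S$ of size $k\ge1$ satisfies

$$\sum_{v\notin S}\left(\frac{8L}{x(v,S)}\right)^d\le\sum_{u\in S}\sum_{v\ne u}\left(\frac{8L}{x_{uv}}\right)^d\le kA.$$

Let $N_k=\sum_{|S|=k}p(S)$ be the expected number of $k$-sets that lie in a single cell. Then $N_1=n$, and Lemma 3 gives

$$(k+1)N_{k+1}=\sum_{|S|=k}\ \sum_{v\notin S}p(S\cup\{v\})\le kA\,N_k .$$

Hence $N_L\le nA^L$. A cell with at least $2AL$ vertices contains at least $\binom{2AL}{L}\ge(2A)^L$ sets of size $L$. By Markov's inequality,

$$\Pr[M\ge 2AL]\le\frac{nA^L}{(2A)^L}\le\frac1n .$$

Outside this event, $m\le(2AL)^{1/d}+1\le 17L^{1+2/d}$. □

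### 5.1 Maximum length

**Theorem 2** *For any spread metric $x$, with probability at least $1-1/n$, steps 2 and 3 give*

$$|z_u-z_v|\le 34\,d\,L^{2+2/d}\,x_{uv}\qquad\text{for all }u,v\in V.$$

**Proof.** Let $u\ne v$. By Lemma 2(a), $|f_i(u)-f_i(v)|\le Lx_{uv}$. Taking floors adds at most $1$ to this difference, and the offsets differ by less than $m$ in each coordinate. Since $Lx_{uv}\ge2$, every outcome satisfies

$$|z_u-z_v|\le dm(Lx_{uv}+2)\le 2dmL\,x_{uv}.\tag{4}$$

Now apply Lemma 4. □

For the metric of Theorem 1, every edge therefore has length $O(b\log^{2+2/d}n)$.

To approximate the maximum length alone, use the least integer $b\in\{1,\dots,n\}$ for which the program is feasible. If $G$ has an edge, this $b$ is at most twice the optimal maximum length. We obtain an $O(\log^{2+2/d}n)$ approximation, which is $O(\log^3 n)$ in the plane.

### 5.2 Total length

**Theorem 3** *For any spread metric $x$, the bound*

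$$\sum_{uv\in E}|z_u-z_v|\le 36\,d\,L^{2+2/d}\sum_{uv\in E}x_{uv}$$

*holds on the event of Theorem 2, and also in expectation.*

**Proof.** For the first claim, sum Theorem 2 over the edges. For the second, $m\le n$ always holds, so Lemma 4 gives $\mathbf{E}[m]\le 17L^{1+2/d}+1\le18L^{1+2/d}$. Take expectations in (4) and sum. □

By Theorem 1, the total length is $O(\log^{2+2/d}n)\,\mathrm{OPT}(b)$. This completes the proof of the result stated in the introduction. To approximate the total length alone, omit constraint (2).

Every feasible solution of Vempala's program is a spread metric, so Theorems 2 and 3 contain Theorems 3 and 4 of [11].

## 6 Further work and open questions

Random signs save a further factor of $\sqrt{\log n}$ in the expected total length. Multiply each $h_{i,r}$ by an independent uniform sign. Lemmas 3 and 4 and inequality (4) hold for every fixed choice of signs, with the same proofs. A second moment over the signs gives $\mathbf{E}|f_i(u)-f_i(v)|\le\sqrt L\,x_{uv}$. On the event of Lemma 4,

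$$|z_u-z_v|\le 17L^{1+2/d}\sum_{i=1}^d\big(|f_i(u)-f_i(v)|+2\big).$$

By (4) and $m\le n$, the complementary event contributes at most $2dLx_{uv}$ to $\mathbf{E}|z_u-z_v|$. The expected total length is thus $O(\log^{1.5+2/d}n)\,\mathrm{OPT}(b)$, and Theorem 2 still holds.

With this change, both ratios are within a factor $O(\sqrt{\log n})$ of those obtained from the embedding of [7]. That embedding adapts to the local growth of balls, whereas our shifts have the same rate at every vertex. Can a rate that depends on the vertex close this gap while keeping the proof short?
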